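# Optimality of Time-then-Space Processing in Spatiotemporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatiotemporal graph neural networks (STGNNs) forecast time series attached to the nodes of a graph. The cheapest designs, known as time-then-space (TTS), squash the history of each node into one vector before any message is exchanged. Existing theory supports this choice through upper bounds on sensitivity, which do not tell whether the vector retains what a forecast needs. We answer this question for linear graph dynamics observed in Gaussian noise, by counting the bits that each node passes to spatial processing. We prove that, on every graph with uniform sensor noise and a long window, any near-optimal forecaster that passes $B$ bits per node is matched by a linear TTS model of width $B$, up to logarithmic factors. The competing forecaster may be nonlinear and may interleave time and space arbitrarily. We then bound the required budget by the mean resolvent norm of the dynamics, and show that the bound is tight up to logarithms on vertex-transitive graphs and, under worst-case sensors, on every graph. For dynamics with memory $\tau$, width $O(\log\tau)$ suffices on every undirected graph, while a directed ring can require $\Omega(\sqrt\tau)$ bits in any architecture. Finally, at equal width, TTS models can have polynomially larger forecasting error than interleaved ones.

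## 1 Introduction

STGNNs combine sequence models with message passing and are widely used to forecast signals on sensor networks [1, 2]. Like static graph networks, they store a growing receptive field in vectors of fixed size, and so they are exposed to over-squashing [3]. How this happens depends on the order of processing. *Time-and-space* (T&S) models alternate temporal and spatial layers and exchange messages at every time step. *Time-then-space* (TTS) models encode each sequence in isolation and run message passing only on the encodings [4, 5]. For a window of length $T$, this saves a factor of order $T$ in spatial computation.

Marisca, Bamberger, Alippi and Bronstein [6] asked whether the saving creates an additional bottleneck. They bounded the Jacobian of a convolutional STGNN and found that the bound depends on the total numbers of temporal and spatial layers, but not on their order. The two paradigms also performed similarly in their benchmarks.

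Equal upper bounds, however, leave the question open. A Jacobian entry concerns one input and one output, whereas the encoding of a node must serve the forecasts of all other nodes at once. These may need different parts of its history.

In this work, we study the forecasting error itself. We compare architectures by their *traffic*, the number of bits that a node passes to spatial processing in order to produce one forecast. Our contributions are as follows.

1. We prove that TTS processing is optimal at equal traffic, up to logarithmic factors. The result holds graph by graph, against all near-optimal nonlinear and interleaved architectures. (Section 3)
2. We relate the required traffic to one quantity, the mean resolvent norm of the dynamics. The upper bound is attained by a linear TTS model, and the lower bound holds for every architecture. (Section 4)
3. We show that the direction of the edges decides whether a narrow TTS model is enough. Logarithmic width suffices on all undirected graphs. On a directed ring, a T&S model of width two beats every narrow TTS model by a polynomial factor. (Section 5)

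The paper is theoretical, and all proofs are in Appendix A.

## 2 Background

**Problem setting.** A latent signal $s_t\in\mathbb R^N$ evolves on a graph with $N$ nodes and is observed through noisy sensors:

$$s_t=As_{t-1}+w_t,\qquad x_t=Cs_t+\eta_t. \tag{1}$$

The matrix $A$ is a graph shift operator with $\|A\|\le1-1/\tau$. We call $\tau\ge2$ the *memory*. The noises $w_t\sim\mathcal N(0,I)$ and $\eta_t\sim\mathcal N(0,R)$ are all independent, $R\succ0$, and the process is stationary. The sensors are *uniform with noise $\sigma$* if $C=I$ and $R=\sigma^2I$. We always take $\sigma\ge1$.

Node $v$ holds the window $x^v=(x^v_{-1},\dots,x^v_{-T})$, and the task is to forecast $s_0$. A forecast $\hat s$ has *error matrix*

$$P=\mathbb E\,(s_0-\hat s)(s_0-\hat s)^\top .$$

A *quadratic loss* is $\operatorname{tr}(QP)$ for some $Q\succeq0$. The mean squared error (MSE) is $\operatorname{tr}(P)/N$. We write $P_\star$ for the error matrix of the Bayes forecast given all windows, which is the Kalman predictor.

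**Linear TTS models.** In a *linear TTS model of width $d$*, each node computes at most $d$ linear features of its own window. A linear spatial module then maps all features to the forecast. The filters may depend on the node unless we call them *shared*. We leave the spatial module unrestricted, so as to isolate the loss caused by temporal compression.

**Traffic.** A *model with traffic $B\ge1$* is a procedure in which the nodes emit bits in a fixed order, subject to three rules.

- Each bit is a measurable function of the emitting node's window and of all earlier bits.
- Each node emits at most $B$ bits.
- The output is a measurable function of the emitted bits.

An STGNN with $p$-bit activations is such a model: a node emits those outputs of its temporal modules that a spatial module reads. Skip connections around spatial modules are allowed. If one leads to the readout, the node also emits its own forecast. A TTS network of width $d$ has traffic $O(dp)$, and a T&S network with $L$ blocks has traffic $O(LTdp)$. Some limit on precision is necessary for nonlinear encoders, since one real number can encode a whole window.

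Conversely, suppose that $C$ is orthogonal and $R=\sigma^2I$. Then the features of a linear TTS model can be rounded to $O(\log(Nd\tau/\varepsilon))$ bits each, while multiplying the error matrix by at most $(1+\varepsilon)^2$ (Appendix A.2).

## 3 Interleaving at equal traffic

A standard T&S model has enough traffic to transmit its whole input. Between this extreme and TTS lie many cheaper designs. They may downsample in time, exchange coarse summaries first, or let the messages received determine what a node encodes next. We show that none of this improves substantially on linear TTS processing.

### 3.1 Arbitrary Gaussian signals

We start without assumptions on the dynamics. Let $\mathbf s\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let node $v$ observe

$$x^v=H_v\mathbf s+\eta^v\in\mathbb R^T, \tag{2}$$

where the $\eta^v$ are standard Gaussian and independent of each other and of $\mathbf s$.

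**Theorem 3.1.** *Consider a model with traffic $B$ that estimates $\mathbf s$ with error matrix $\mathbf P$, and let $\kappa=\max_v\|H_v\mathbf PH_v^\top\|$. For every quadratic loss and every $\varepsilon\in(0,1]$, some linear TTS model of width*

$$d\le2(1+\kappa)B+\log_2(2N/\varepsilon)$$

*has at most $1+\varepsilon$ times its loss.*

See Appendix A.1 for the proof. A Fisher information bound of the type in [7] first replaces the model by fractional linear measurements at each node. Determinantal sampling [8, 9] then rounds these to actual features without changing the expected error matrix.

The number $\kappa$ compares the remaining uncertainty about a node's signal with its sensor noise. If $\mathbf P$ is at most $K$ times the Bayes error matrix of the entire signal, then $\kappa\le K$.

### 3.2 Forecasting on graphs

A forecaster has no reason to reconstruct the distant past, so its $\kappa$ can be of order $\tau^2/\sigma^2$. The dynamics allow us to replace this factor by a logarithm.

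**Theorem 3.2.** *There is an absolute constant $c$ such that the following holds for every $A$ and for uniform sensors with noise $\sigma$. Let $K\ge1$, $\varepsilon\in(0,1]$ and $T\ge cK\sigma\varepsilon^{-2}\ln\tau$. Suppose that a model with traffic $B$ satisfies $P\preceq KP_\star$. Then, for every quadratic loss, some linear TTS model of width*

$$d\le c\left(K^2\varepsilon^{-3}B\ln\tau+\ln N\right)$$

*has at most $1+\varepsilon$ times its loss.*

See Appendix A.2 for the proof. By stationarity, measurements that forecast the present can be shifted to forecast each earlier state. We average these shifts with geometric weights. The total amount of measurement does not grow, and the uncertainty becomes small wherever the measurements carry weight.

Thus **interleaving and nonlinearity reduce the traffic needed for accurate forecasts by at most logarithmic factors**. When every accurate TTS model must be wide, every other architecture must pass nearly as much information, possibly spread over time steps and layers. In this sense the two paradigms face the same bottleneck, as [6] suggested.

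## 4 The size of the bottleneck

We now ask how large the traffic must be. For $|z|=1$, define

$$\rho(z)=\|(zI-A)^{-1}\|,\qquad W(A)=\frac1{2\pi}\int_0^{2\pi}\rho(e^{i\theta})\,d\theta .$$

Informally, $\rho(e^{i\theta})$ is the longest time for which some spatial pattern can oscillate at frequency $\theta$. Tracking that pattern requires frequency resolution $1/\rho$, so $W(A)$ counts the frequency bands that must be kept apart. Note that $\rho\le\tau$.

**Theorem 4.1.** *For every $A$, $T$ and $\varepsilon\in(0,1]$, there are*

$$d=O\big(W(A)\log(2/\varepsilon)\big)$$

*shared temporal filters such that, for every $C$ and $R$, a linear TTS model with these filters satisfies $P\preceq(1+\varepsilon)P_\star$. The same guarantee holds for every linear function of finitely many future states. The implied constant is absolute.*

See Appendix A.3 for the proof. The bound does not depend on the number of nodes, the window, the horizon or the sensors. The matrix $A$ need not be normal, and it need not commute with the sensor matrices. The proof changes the law of the latent signal slightly, so that its posterior spectral density becomes rational with one scalar denominator. For the changed law, a narrow TTS model is exactly Bayes-optimal.

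For the converse, let $\mu(\ell)$ be the fraction of the unit circle on which $\rho\ge\ell$.

**Theorem 4.2.** *Let $T\ge\tau$, let $\ell\ge48$ be an integer, and put $R=\sigma^2I$ with $\sigma=\ell/48$. For every $A$ there is an orthogonal $C$ such that every model with $P\preceq2P_\star$ has traffic*

$$B\ge c\,\ell\mu(\ell),$$

*where $c>0$ is absolute. For some $\ell$ this gives $B\ge c\,(W(A)-48)/\log_2\tau$. If the permutation matrices commuting with $A$ act transitively on the nodes, one may take $C=I$.*

See Appendix A.4 for the proof. Together, the theorems show that **at the hardest noise level, the required traffic is $W(A)$ up to logarithmic factors**. This holds for uniform sensors on vertex-transitive graphs, and for the worst orthogonal sensors on any graph. In these cases a window can be compressed by a factor of about $T/W(A)$, and no architecture can compress it much further.

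## 5 Undirected and directed graphs

We evaluate $W(A)$ for common shift operators. Let $\beta=1-1/\tau$, and let $S$ be the cyclic shift on $N$ nodes.

**Proposition 5.1.**

1. *If $A$ is symmetric, then $W(A)\le1+\ln\tau$. One set of $O(\log\tau\log(2/\varepsilon))$ filters satisfies Theorem 4.1 for all such $A$.*
2. *Let $A=\beta(I+\Pi)/2$, where $\Pi$ is doubly stochastic and $|\Pi_{uv}-\Pi_{vu}|\le b(\Pi_{uv}+\Pi_{vu})$ for some $b\in[0,1]$. Then $W(A)=O(\log\tau+b\sqrt\tau)$.*
3. *Let $N\ge\max\{\tau,3\}$. The order in part 2 is attained by $\Pi=\frac{1+b}2S+\frac{1-b}2S^\top$, for which $\mu(c\tau)\ge cb/\sqrt\tau$ with an absolute $c>0$. For $A=\beta S$, we have $\rho\ge\tau/(1+\pi)$ everywhere.*

See Appendix A.5 for the proof. **The temporal bottleneck is mild on every undirected graph, however poorly connected, but drift can make it polynomial.** For large $\tau$, Theorem 4.2 gives traffic $\Omega(b\sqrt\tau)$ on the ring with drift $b$, and $\Omega(\tau)$ for pure transport. Under drift, nodes at different distances downstream need different parts of an upstream node's history.

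Networks are usually compared at equal width, where a T&S model has $T$ times more traffic per block. On directed graphs this affects even the node-averaged error.

**Theorem 5.2.** *Consider the directed ring $A=\beta(I+S)/2$ with uniform sensors and $N\ge\tau\ge\sigma$. Let $T\ge\max\{2,\sigma\ln\tau\}$ be a power of two.*

1. *A linear convolutional T&S model of width $2$, with $\log_2T$ blocks and kernel size $2$, has $\mathrm{MSE}\le5\sqrt\sigma$.*
2. *Every model with traffic $B$, and every linear TTS model of width $B$ in exact arithmetic, has*

$$\mathrm{MSE}\ge\frac1{90}\min\left\{\sqrt\tau,\ (\sigma^2/B)^{1/3}\right\}.$$

See Appendix A.5 for the proof. For $\tau=\sigma^2$ and fixed $B$, the errors are $O(\sigma^{1/2})$ and $\Omega(\sigma^{2/3})$. Hence **at equal width the two paradigms are not equivalent**, although their sensitivity bounds coincide. The lower bound allows arbitrary temporal encoders and spatial modules, so neither added depth nor rewiring in either dimension can close the gap.

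## 6 Related work

Over-squashing was identified in [3], studied through Jacobians in [10], and brought to STGNNs in [6]. Gao and Ribeiro [4] showed that time-then-graph models can simulate time-and-graph models when the size of the representation is unrestricted. Further comparisons of expressive power appear in [11, 12]. Communication arguments give lower bounds for static graph networks [13] and for Transformers [14] on combinatorial tasks. Our notion of traffic follows that approach, with forecasting error as the objective.

Estimation from separately compressed observations is the CEO problem of information theory [15]. Fisher information gives outer bounds for its vector Gaussian version [16]. Linear compression at sensors is studied in [17], and per-step rate allocation for dynamic sensor fusion in [18]. Lemma A.1 is a matrix form of the argument of Barnes, Han and Özgür [7], who combine the van Trees inequality with a bound on the Fisher information of interactive protocols. The distribution in Lemma A.2 and its inverse identity come from work on optimal experimental design [8, 9]. We use these tools to simulate interactive models, and add the time-averaging argument behind Theorem 3.2.

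Theorem 4.1 is closest to spectral filtering [19]. Rashidinejad, Jiao and Russell [20] approximate the Kalman predictor with polylogarithmically many filters when its closed-loop matrix is diagonalizable with real eigenvalues. They also show that linearly many filters can be necessary otherwise. Dogariu, Brahmbhatt and Hazan [21] treat asymmetric systems through the condition number of an observer. These hypotheses involve the sensors, whereas our bound depends on $A$ alone, and our lower bounds are not restricted to linear filters. Our construction uses Shepard weights [22]. Adapting a rational partition of unity to a local scale is a classical idea in approximation theory [23].

## 7 Conclusions

We have measured spatiotemporal over-squashing by the information that nodes must pass to the graph. At equal traffic, linear TTS models are optimal up to logarithms among accurate forecasters. The mean resolvent norm bounds that traffic: it is logarithmic in the memory on undirected graphs and can be polynomial under drift. Narrow TTS models are therefore well suited to diffusive signals, while transported signals may require wider encodings or interleaved layers.

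**Limitations and future work.** The models are arbitrary, but the data are linear and Gaussian. Theorem 3.2 assumes uniform sensors and a long window, and its filters depend on the node. The polynomial lower bounds arise for noisy sensors, where a forecast must pool many observations. We do not bound the depth of the spatial module or analyze training. Our constants are large, and we report no experiments. Extending Theorem 3.2 to heterogeneous sensors and removing its logarithmic factors are natural next steps.

## Appendix A Proofs

We follow the order of the main text and recall each result briefly before its proof. We write $|\cdot|$ for the Euclidean norm and $^*$ for the conjugate transpose.

### A.1 From bits to linear features

We work in the setting (2). A *design* is a family $J=(J_v)$ of symmetric $T\times T$ matrices with $0\preceq J_v\preceq I$. Put

$$Z(J)=\Sigma^{-1}+\sum_vH_v^\top J_vH_v .$$

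If each $J_v$ is the orthogonal projection onto the span of the filters of node $v$, Gaussian conditioning shows that $Z(J)^{-1}$ is the error matrix of the best TTS model with those filters. That model is linear.

**Lemma A.1.** *For every model with traffic $B$ there is a design with $\operatorname{tr}J_v\le2B\ln2$ for all $v$ and $\mathbf P\succeq Z(J)^{-1}$.*

*Proof.* Let $m$ be the string of emitted bits, and define

$$\bar\eta^v=\mathbb E[\eta^v\mid\mathbf s,m],\qquad J_v=\mathbb E\,\bar\eta^v\bar\eta^{v\top}.$$

Jensen's inequality gives $J_v\preceq I$.

Fix $\mathbf s$. The event that $m$ has a given prefix is a product of sets, one for each $\eta^v$. A new bit refines only the set of the node that emits it. The noises therefore remain independent given any prefix. The conditional mean of $\eta^v$ is a martingale that starts at zero and moves only when $v$ emits. Martingale increments at different steps are orthogonal, so

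$$\mathbb E[\bar\eta^v\mid\mathbf s]=0,\qquad\mathbb E[\bar\eta^u\bar\eta^{v\top}\mid\mathbf s]=0\quad(u\ne v). \tag{3}$$

Let $\pi_v$ be the Gaussian measure of the final set of node $v$. Applying Jensen's inequality to $\exp\langle\bar\eta^v,\cdot\rangle$ on that set gives

$$e^{|\bar\eta^v|^2}\le e^{|\bar\eta^v|^2/2}/\pi_v,$$

and hence $|\bar\eta^v|^2\le2\ln(1/\pi_v)$. Moreover, $\pi_v$ is the product of the conditional probabilities of the bits emitted by $v$. Thus $\mathbb E\ln(1/\pi_v)$ is a sum of at most $B$ conditional entropies of single bits. This proves the trace bound.

Finally, let $\xi=\Sigma^{-1}\mathbf s-\sum_vH_v^\top\eta^v$. This centered Gaussian vector is uncorrelated with every $x^v$, so it is independent of the estimate $\hat{\mathbf s}$. The error $e=\mathbf s-\hat{\mathbf s}$ therefore satisfies $\mathbb E\,\xi e^\top=I$. Since $e$ is a function of $(\mathbf s,m)$, the same identity holds for

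$$\bar\xi=\mathbb E[\xi\mid\mathbf s,m]=\Sigma^{-1}\mathbf s-\sum_vH_v^\top\bar\eta^v .$$

By (3), $\bar\xi$ has covariance $Z=Z(J)$. The second moment matrix of $e-Z^{-1}\bar\xi$ is then $\mathbf P-Z^{-1}$, which must be positive semidefinite. ∎

**Lemma A.2.** *Let $J$ be a design, let $Z=Z(J)$, and suppose that*

$$\operatorname{tr}J_v+\operatorname{tr}(J_vH_vZ^{-1}H_v^\top)\le\lambda\quad\text{for all }v.$$

*For every $Q\succeq0$ and $\varepsilon\in(0,1]$, some linear TTS model of width at most $\lambda/\ln2+\log_2(2N/\varepsilon)$ has loss at most $(1+\varepsilon)\operatorname{tr}(QZ^{-1})$.*

*Proof.* Diagonalize $J_v=\sum_{i\in U_v}p_ie_ie_i^\top$, using disjoint index sets $U_v$, and put $a_i=H_v^\top e_i$. For a set $U$ of indices, the features $e_i^\top x^v$ with $i\in U\cap U_v$ give the error matrix $Z_U^{-1}$, where

$$Z_U=\Sigma^{-1}+\sum_{i\in U}a_ia_i^\top .$$

First include each index $i$ independently with probability $p_i$. Every minor of a matrix is affine along a rank-one direction. Hence $\mathbb E\det Z_U=\det Z$, and likewise $\mathbb E\operatorname{adj}Z_U=\operatorname{adj}Z$. Now reweight this law by the density $\det Z_U/\det Z$, as in [8, 9]. Under the new law,

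$$\mathbb E\,Z_U^{-1}=Z^{-1}.$$

Put $p_i'=2p_i/(1+p_i)$, so that $0\le p_i'-p_i\le p_i$. Under the new law, the same affinity and the inequality $\det(I+X)\le e^{\operatorname{tr}X}$ for $X\succeq0$ give

$$\mathbb E\,2^{|U\cap U_v|}=\prod_{i\in U_v}(1+p_i)\cdot\frac{\det\big(Z+\sum_{i\in U_v}(p_i'-p_i)a_ia_i^\top\big)}{\det Z}\le e^\lambda .$$

By Markov's inequality and a union bound, the stated width is exceeded with probability at most $\varepsilon/2$. Conditional on not exceeding it, the expected loss is at most $\operatorname{tr}(QZ^{-1})/(1-\varepsilon/2)$. Some $U$ therefore satisfies both requirements. ∎

**Theorem 3.1 (recalled).** *Traffic $B$ is matched within a factor $1+\varepsilon$ at width $2(1+\kappa)B+\log_2(2N/\varepsilon)$.*

*Proof.* The design of Lemma A.1 satisfies $H_vZ^{-1}H_v^\top\preceq\kappa I$. Apply Lemma A.2 with $\lambda=2(1+\kappa)B\ln2$. ∎

### A.2 Forecasting at equal traffic

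In this subsection $C$ is orthogonal and $R=\sigma^2I$. After dividing the observations by $\sigma$, we are in the setting (2) with $\mathbf s=(s_0,s_{-1},\dots,s_{-T})$.

For a square-summable sequence $\varphi=(\varphi_i)_{i\ge0}$ in $\mathbb C^N$, indexed by the lag, define

$$\mathcal E[\varphi]=\sum_{i\ge0}|\varphi_i-A\varphi_{i+1}|^2,\qquad J[\varphi]=\sigma^{-2}\sum_v(\varphi^v)^*J_v\varphi^v .$$

Here $\varphi^v=((C\varphi_i)_v)_i$, and $J_v$ is extended by zero outside the lags $1,\dots,T$. The operator $D:\varphi\mapsto(\varphi_i-A\varphi_{i+1})_i$ has an inverse of norm at most $\tau$, so

$$\|\varphi\|^2\le\tau^2\mathcal E[\varphi]. \tag{4}$$

Since $D$ maps $(s_{-i})_i$ to white noise, $\Sigma$ is a principal block of $(D^*D)^{-1}$. Recall the Schur complement formula: the inverse of a principal block of $X^{-1}$ is obtained by minimizing the quadratic form of $X$ over the other coordinates. Hence the form of $Z(J)$ is the minimum of $\mathcal E[\varphi]+J[\varphi]$ over $(\varphi_i)_{i>T}$. A second application shows that, for $X\succ0$,

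$$(Z(J)^{-1})_{00}\preceq X\iff\varphi_0^*X^{-1}\varphi_0\le\mathcal E[\varphi]+J[\varphi]\ \text{ for all }\varphi. \tag{5}$$

Given a forecaster with traffic $B$, estimate the remaining coordinates of $\mathbf s$ by zero and apply Lemma A.1. Both statements in (5) then hold with $X=P$ and a design satisfying $\operatorname{tr}J_v\le2B\ln2$.

**Lemma A.3.** *Let $\alpha=1/\sigma$. The forecast $\hat s=\alpha\sum_{i=1}^T(1-\alpha)^{i-1}A^iC^\top x_{-i}$ has error matrix at most*

$$\tau e^{-2T/\sigma}I+2\sum_{i\ge0}(1-\alpha)^{2i}A^i(A^i)^\top .$$

*In particular, $P_\star\preceq3\sigma I$ if $T\ge\tau$ or $T\ge\sigma\ln\tau$.*

*Proof.* The forecast is the last value of the recursion $\hat s_t=(1-\alpha)A\hat s_{t-1}+\alpha AC^\top x_{t-1}$ with $\hat s_{-T}=0$. Its errors satisfy

$$e_t=(1-\alpha)Ae_{t-1}+w_t-\alpha AC^\top\eta_{t-1}.$$

The initial covariance is at most $\tau I$. Each step adds independent noise of covariance at most $2I$, which gives the first claim. The second term of the bound is at most $2\sigma I$. Either condition on $T$ makes the first term at most $\sigma I$. ∎

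**Theorem 3.2 (recalled).** *For uniform sensors and $T\ge cK\sigma\varepsilon^{-2}\ln\tau$, a model with traffic $B$ and $P\preceq KP_\star$ is matched within a factor $1+\varepsilon$ at width $O(K^2\varepsilon^{-3}B\ln\tau+\ln N)$.*

*Proof.* Put

$$\delta=\varepsilon/7,\qquad\ell=24K\sigma/\delta^2,\qquad r=1-1/\ell\ge1/2,$$

and choose $c$ so that $T\ge2\ell\ln\tau$. Lemma A.3 gives $P\preceq3K\sigma I=(\delta^2\ell/8)I$. Let $J$ be the design of the model.

*Step 1: damping.* Define $(J^0_v)_{ij}=r^{i+j}(J_v)_{ij}$. We apply (5) to the sequence $(r^i\varphi_i)$, for which

$$r^i\varphi_i-Ar^{i+1}\varphi_{i+1}=r^i\big(\varphi_i-A\varphi_{i+1}+A\varphi_{i+1}/\ell\big).$$

Using $|x+y|^2\le(1+\delta)|x|^2+2|y|^2/\delta$, we obtain

$$\varphi_0^*P^{-1}\varphi_0\le(1+\delta)\mathcal E[\varphi]+J^0[\varphi]+\frac2{\delta\ell^2}\sum_{i\ge0}r^{2i}|\varphi_{i+1}|^2. \tag{6}$$

*Step 2: averaging over shifts.* The weights $r^t/\ell$, for $t\ge0$, sum to one. Define operators $J^1_v$ and a form $\mathcal M$ by

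$$J^1[\varphi]=\sum_{t\ge0}\frac{r^t}\ell J^0[(\varphi_{t+i})_i],\qquad\mathcal M[\varphi]=\sum_{t\ge0}r^t|\varphi_t|^2 .$$

Since $\sum_{t+i=j}r^{t+2i}\le\ell r^j$ and each term of this sum is at most $r^j$,

$$0\preceq J^1_v\preceq\operatorname{diag}(r^j),\qquad(J^1_v)_{jj}\le\frac{r^j}\ell\operatorname{tr}J_v. \tag{7}$$

Apply (6) to each shift of $\varphi$ and average with the same weights. Shifting does not increase $\mathcal E$. Omitting the argument $\varphi$, we get

$$\frac8{\delta^2\ell^2}\mathcal M\le2\mathcal E+J^1+\frac4{\delta\ell^2}\mathcal M,$$

so $4\mathcal M/(\delta\ell)^2\le2\mathcal E+J^1$.

The operator $J^1_v$ vanishes at lag $0$, but it extends beyond the window. Let $J^2_v$ be its principal block on the lags $1,\dots,T$. Split $\varphi$ at lag $T$ and use (7), (4) and $r^T\le\tau^{-2}$. This gives

$$J^1\le2J^2+2r^T\|\varphi\|^2\le2J^2+2\mathcal E .$$

We conclude that

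$$\mathcal M\le(\delta\ell)^2(\mathcal E+J^2). \tag{8}$$

*Step 3: the new design.* Let $J'=(J^0+4\delta J^2)/(1+4\delta)$. This is a design, and $\operatorname{tr}J'_v\le\operatorname{tr}J_v$ by (7). The last term of (6) is at most $4\mathcal M/(\delta\ell^2)$, and hence at most $4\delta(\mathcal E+J^2)$ by (8). Therefore

$$\varphi_0^*P^{-1}\varphi_0\le(1+5\delta)(\mathcal E+J').$$

By (5), $(Z(J')^{-1})_{00}\preceq(1+5\delta)P$.

*Step 4: rounding.* By (8),

$$\mathcal E+J'\ge2\delta(\mathcal E+J^2)\ge\frac{2\mathcal M}{\delta\ell^2}.$$

Average this inequality with (4), minimize over the lags beyond $T$, and invert. The result is

$$Z(J')^{-1}\preceq\operatorname{diag}(\omega_jI)_{0\le j\le T},\qquad\omega_j=\min\{\delta\ell^2r^{-j},\,2\tau^2\}.$$

Using (7) again,

$$\operatorname{tr}\big(J'_vH_vZ(J')^{-1}H_v^\top\big)\le\frac1{\sigma^2}\sum_j(J'_v)_{jj}\omega_j\le\frac{\operatorname{tr}J_v}{\sigma^2}\Big(\delta\ell^2+\frac{4\delta}\ell\sum_{j\ge1}\min\{\delta\ell^2,2\tau^2r^j\}\Big).$$

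Splitting the last sum at $j=2\ell\ln\tau$ bounds it by $2\delta\ell^3\ln\tau+2\ell$. Since $\delta\ell^2/\sigma^2=576K^2/\delta^3$, Lemma A.2 applies with $\lambda=O(K^2\delta^{-3}B\ln\tau)$. Use it with accuracy $\delta$ and with the given loss on $s_0$. The loss increases by at most $(1+\delta)(1+5\delta)\le1+\varepsilon$. ∎

**Finite precision.** We verify the claim made in Section 2. Choose orthonormal filters at each node, and let $F$ be the linear spatial module. The sensor noise in the features is white and independent of the signal, so $\sigma^2FF^\top\preceq P$. Each feature is Gaussian with variance at most $\sigma^2+\tau^2$. Clipping and rounding to $O(\log(Nd\tau/\varepsilon))$ bits therefore makes its mean squared rounding error at most $\varepsilon^2\sigma^2/(Nd)$. The vector of all rounding errors then has second moment matrix at most $\varepsilon^2\sigma^2I$. By Minkowski's inequality, the new error matrix is at most $(1+\varepsilon)^2P$.

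### A.3 Upper bound on the width

For $|z|=1$, let

$$G(z)=(zI-A)^*(zI-A)=I+A^\top A-\bar zA-zA^\top .$$

The convolution operator $G$ with this symbol, acting on $\ell^2(\mathbb Z;\mathbb R^N)$, is the inverse of the covariance operator of $(s_t)$.

Call a function $g$ on the circle *admissible* if it is 1-Lipschitz, $g(\bar z)=g(z)$, and $0<g\le1/\rho$. The function $1/\rho$ is itself admissible, being the smallest singular value of $zI-A$. Let $W_g$ be the mean of $1/g$. Since $g\le2$, we have $W_g\ge1/2$.

**Lemma A.4.** *Let $g$ be admissible, $\delta\in(0,1/4]$ and $\delta'=\delta/(1-\delta)$. There are an integer $h=O(W_g\log(1/\delta))$ and a positive function $p$, depending only on $g$ and $\delta$, with the following property. For every real $\Gamma\succeq0$ there is a continuous Hermitian symbol $\tilde G$ with*

$$(1-\delta')G\preceq\tilde G\preceq(1+\delta')G$$

*such that $p$ and $p\,(\tilde G+\Gamma)^{-1}$ are Laurent polynomials with real coefficients and degree at most $h$.*

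*Proof. Step 1: a partition of the circle.* Let $a=1/68$ and $n=\lceil2\pi W_g/a\rceil$. Starting at $1$, divide the circle into $n$ arcs with equal values of $\int d\theta/g$. This common value lies in $[a/2,a]$. Let $\zeta_j$ be the starting point of arc $j$, and put $g_j=g(\zeta_j)$. The set of these points is invariant under conjugation.

Since $|(\ln g)'|\le1/g$ almost everywhere, $g$ varies by a factor of at most $e^a\le2$ on each arc. The length of arc $j$ is thus at least $ag_j/4$, and at most $2a$ times the minimum of $g$ on it.

Fix $z$ on the circle and define

$$t_j=\frac{|z-\zeta_j|}{g_j},\qquad t'_j=\frac{|z-\zeta_j|}{g(z)},\qquad q_j=\sqrt{t_jt'_j}.$$

The Lipschitz property gives $g(z)/g_j\le1+t_j$. Hence $q_j\ge t_j/\sqrt{1+t_j}\ge\sqrt{1+t_j}-1$, and the same holds for $t'_j$. Considering also the arc that contains $z$, we obtain

$$\max\{1+t_j,1+t'_j\}\le(1+q_j)^2,\qquad\min_jq_j\le2a. \tag{9}$$

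For $e^{i\theta}$ in arc $j$,

$$|z-e^{i\theta}|+g(z)\le2\big(|z-\zeta_j|+g(z)\big)\le4(1+q_j)\sqrt{g(z)g_j}.$$

So the integral of $g(z)/(|z-e^{i\theta}|+g(z))^2$ over arc $j$ is at least $a/(64(1+q_j)^2)$. Its integral over the whole circle is at most $\pi$. Therefore

$$\sum_j(1+q_j)^{-2}\le64\pi/a. \tag{10}$$

*Step 2: local approximations.* Write $G=G(z)$ and $G_j=G(\zeta_j)$, and put

$$M=G+\Gamma,\qquad M_j=G_j+\Gamma,\qquad\Delta_j=G_j-G.$$

For every vector $u$, the norms $|(zI-A)u|$ and $|(\zeta_jI-A)u|$ differ by at most $|z-\zeta_j||u|$. Since $g\le1/\rho$, it follows that

$$\pm\Delta_j\preceq y_jG_j,\qquad G_j\preceq(1+t'_j)^2G,$$

where $y_j=(1+t_j)^2-1\le4q_j(1+q_j)^3$ by (9).

Let $k=\lceil\log_3(16/\delta)\rceil$ and define

$$F_j(z)=\sum_{i=0}^{k-1}(M_j^{-1}\Delta_j)^iM_j^{-1}.$$

This is a Hermitian Laurent polynomial of degree less than $k$. From $M=M_j-\Delta_j$ we get $M^{-1}-F_j=(M_j^{-1}\Delta_j)^kM^{-1}$, and so

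$$M(M^{-1}-F_j)M=\Delta_j(M_j^{-1}\Delta_j)^{k-1}-\Delta_j(M_j^{-1}\Delta_j)^k .$$

Because $\|G_j^{1/2}M_j^{-1}G_j^{1/2}\|\le1$, the right side lies between $\pm y_j^k(1+y_j)G_j$. Together with (9), this gives

$$\pm M(M^{-1}-F_j)M\preceq\epsilon_jG,\qquad\epsilon_j=(4q_j)^k(1+q_j)^{3k+8}. \tag{11}$$

This bound is uniform in $\Gamma$.

*Step 3: gluing.* Put $\nu=2k+5$ and

$$p_j(z)=g_j^\nu\prod_{l\ne j}|z-\zeta_l|^{2\nu},\qquad p=\sum_jp_j>0,\qquad F=\sum_j\frac{p_j}pF_j .$$

Both $p$ and $pF$ are Laurent polynomials of degree at most $h=\nu n$. Their coefficients are real by conjugation symmetry.

The weights $p_j/p$ are proportional to $q_j^{-2\nu}$, with the continuous extension at the points $\zeta_j$. If $q_j\le1/16$, then $\epsilon_j\le2\cdot3^{-k}$. If $q_j>1/16$, then (9) gives

$$\frac{p_j}p\le\Big(\frac{2a}{q_j}\Big)^{2\nu}\le\big(2(1+q_j)\big)^{-2\nu},\qquad\text{so}\qquad\frac{p_j}p\epsilon_j\le\frac{2^{-10}4^{-k}}{(1+q_j)^2}.$$

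By (10), $\sum_j(p_j/p)\epsilon_j\le2\cdot3^{-k}+14\cdot4^{-k}\le\delta$. Averaging (11), we obtain

$$F=M^{-1}-M^{-1}G^{1/2}YG^{1/2}M^{-1}$$

with $Y$ Hermitian and $\|Y\|\le\delta$. Since $\|G^{1/2}M^{-1}G^{1/2}\|\le1$, a Neumann series gives

$$F^{-1}=M+G^{1/2}Y\big(I-G^{1/2}M^{-1}G^{1/2}Y\big)^{-1}G^{1/2}.$$

The symbol $\tilde G=F^{-1}-\Gamma$ has the required properties. ∎

**Theorem 4.1 (recalled).** *A set of $O(W(A)\log(2/\varepsilon))$ shared filters is optimal within a factor $1+\varepsilon$ for all sensors and all linear future targets.*

*Proof.* Apply Lemma A.4 with $g=1/\rho$, $\delta=\varepsilon/4$ and $\Gamma=C^\top R^{-1}C$. Let $\mathcal I=\{-T,\dots,-1\}$, identify $p$ with its sequence of coefficients, and set

$$V=\big\{f\in\mathbb R^{\mathcal I}:(p*f)_t=0\text{ whenever }\{t-h,\dots,t+h\}\subseteq\mathcal I\big\}.$$

Distinct shifts of a nonzero finite sequence are linearly independent, so $\dim V\le2h$. Our filters are a basis of $V$. They do not depend on $C$ or $R$.

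Fix a target $\sum_{t\ge0}b_t^\top s_t$ with $b$ finitely supported. An estimator $\sum_{t\in\mathcal I}a_t^\top x_t$ has risk

$$\mathcal R_G(a)=\big\langle b-C^\top a,\ G^{-1}(b-C^\top a)\big\rangle+\sum_{t\in\mathcal I}a_t^\top Ra_t .$$

The minimum of $\mathcal R_G$ is the Bayes risk. Let $\tilde a$ minimize $\mathcal R_{\tilde G}$ instead. The comparison between $G$ and $\tilde G$ gives

$$\mathcal R_G(\tilde a)\le\frac{1+\delta'}{1-\delta'}\min_a\mathcal R_G(a)\le(1+\varepsilon)\min_a\mathcal R_G(a).$$

It remains to show that $\tilde a$ uses only our filters. Put $f=\tilde G^{-1}(b-C^\top\tilde a)$. The first-order condition is $\tilde a_t=R^{-1}Cf_t$ for $t\in\mathcal I$. Since $b$ vanishes on $\mathcal I$, so does $u=(\tilde G+\Gamma)f$.

Now $p*f$ is the convolution of $u$ with $p(\tilde G+\Gamma)^{-1}$, which has degree at most $h$. Thus $(p*f)_t=0$ whenever $\{t-h,\dots,t+h\}\subseteq\mathcal I$. Every coordinate of $f|_{\mathcal I}$, and hence of $\tilde a$, lies in $V$.

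The conditional mean given the features is linear and is at least as good as $\tilde a$. It therefore meets the bound for all targets at once. ∎

The same proof works for any admissible $g$, with $W_g$ in place of $W(A)$.

### A.4 Lower bound on the traffic

Let $C$ be orthogonal and $R=\sigma^2I$.

**Lemma A.5.** *Fix a model with traffic $B$, or a linear TTS model of width $B$, and an integer $\ell\ge1$. There are trigonometric polynomials $\gamma_v$ of degree less than $\ell$, with values in $[0,\ell]$ and mean at most $3B/2$, such that*

$$\frac1{u^*Pu}\le\frac4\ell+\frac1{\sigma^2}\sum_v|(Cu)_v|^2\gamma_v(z)$$

*whenever $|z|=|u|=1$ and $|(zI-A)u|\le1/\ell$.*

*Proof.* In both cases, (5) holds with $X=P$ and a design satisfying $\operatorname{tr}J_v\le3B/2$. Put $k_i=(1-i/\ell)_+z^{-i}$ and $\gamma_v(z)=k^*J_vk$. The claims on the degree and range are immediate, and the mean of $\gamma_v$ is $\sum_i|k_i|^2(J_v)_{ii}\le\operatorname{tr}J_v$.

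Take $\varphi_i=k_iu$. For $0\le i<\ell$,

$$\varphi_i-A\varphi_{i+1}=z^{-i}\Big(\frac u\ell+\Big(1-\frac{i+1}\ell\Big)z^{-1}(zI-A)u\Big),$$

which has norm at most $2/\ell$. The later terms vanish, so $\mathcal E[\varphi]\le4/\ell$. Conclude with (5) and the inequality $u^*P^{-1}u\ge1/(u^*Pu)$. ∎

**Theorem 4.2 (recalled).** *For $T\ge\tau$, $\sigma=\ell/48$ and a suitable orthogonal $C$, the condition $P\preceq2P_\star$ forces $B\ge c\ell\mu(\ell)$.*

*Proof.* All integrals are with respect to normalized arc length. Let $E=\{z:\rho(z)\ge\ell\}$ and $\mu=\mu(\ell)$, which we may assume positive. For $z\in E$, choose measurably a unit vector $u(z)$ with $|(zI-A)u(z)|\le1/\ell$.

By Lemma A.3, $P\preceq6\sigma I=(\ell/8)I$. Lemma A.5 then gives

$$\sum_v|(Cu(z))_v|^2\gamma_v(z)\ge\frac{4\sigma^2}\ell=\frac\ell{576}\qquad(z\in E). \tag{12}$$

In the transitive case, take $C=I$. Inequality (12) also holds for the image of $u(z)$ under any permutation commuting with $A$. Averaging over these permutations replaces each $|u(z)_v|^2$ by $1/N$. Integrating over $E$ gives $3B/2\ge\ell\mu/576$.

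In general, let $C$ be a uniformly random orthogonal matrix. For a real unit vector $u$, we have $\mathbb E|(Cu)_v|^4\le3/N^2$. The bound extends to complex unit vectors by Minkowski's inequality. We can therefore fix $C$, independently of the model, so that

$$\int_E\sum_v|(Cu(z))_v|^4\le\frac{3\mu}N .$$

Integrating (12) and applying the Cauchy–Schwarz inequality,

$$\Big(\frac{\ell\mu}{576}\Big)^2\le\frac{3\mu}N\sum_v\int\gamma_v^2\le\frac92\,\mu\ell B .$$

This proves $B\ge c\ell\mu$.

Finally, put $\ell_j=48\cdot2^j$. Pointwise, $\rho\le48+\sum_{j\ge0}\ell_j\mathbf 1\{\rho\ge\ell_j\}$. Since $\rho\le\tau$, at most $\log_2\tau$ indices contribute. Integration shows that some $j$ satisfies $\ell_j\mu(\ell_j)\ge(W(A)-48)/\log_2\tau$. ∎

### A.5 Undirected graphs and rings

**Proposition 5.1 (recalled).** *The value of $W(A)$ is $O(\log\tau)$ for symmetric dynamics and $O(\log\tau+b\sqrt\tau)$ for lazy walks with imbalance $b$. Rings attain the latter order, and pure transport has $\rho\ge\tau/(1+\pi)$.*

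*Proof. Part 1.* The function $g(z)=\max\{|\operatorname{Im}z|,1/\tau\}$ is admissible for every symmetric $A$ with memory $\tau$. It satisfies

$$W(A)\le W_g\le\frac2\pi\int_0^{\pi/2}\min\Big\{\tau,\frac\pi{2\theta}\Big\}\,d\theta=1+\ln\tau .$$

The filters of Appendix A.3 depend on $A$ only through $g$.

*Part 2.* Fix $z$, put $g=1/\rho(z)$, and take a unit vector $f$ with $|(zI-A)f|=g$. Let $\lambda=f^*Af$, so that $|z-\lambda|\le g$. Put $\mathcal D=\frac12\sum_{u,v}\Pi_{uv}|f_u-f_v|^2$. Double stochasticity gives $\operatorname{Re}f^*\Pi f=1-\mathcal D$. By the Cauchy–Schwarz inequality,

$$|\operatorname{Im}f^*\Pi f|=\frac12\Big|\sum_{u,v}(\Pi_{uv}-\Pi_{vu})\operatorname{Im}\big(\bar f_u(f_v-f_u)\big)\Big|\le b\sqrt{2\mathcal D}.$$

With $y=1-\operatorname{Re}\lambda\ge\beta\mathcal D/2$, we obtain $|\operatorname{Im}\lambda|\le b\sqrt y$.

Since $\|\Pi\|\le1$, the point $\lambda$ lies in the disk with diameter $[0,1]$. Hence $|\lambda|^2\le1-y$ and $g\ge1-|\lambda|\ge y/2$. It follows that $|z-1|\le3g+b\sqrt{2g}$, so

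$$\rho(z)\le\min\Big\{\tau,\frac6{|z-1|}\Big\}+\min\Big\{\tau,\frac{8b^2}{|z-1|^2}\Big\}.$$

The two terms have means $O(\log\tau)$ and $O(b\sqrt\tau)$.

*Part 3.* The eigenvalues of $A$ are $\beta(1+\cos\psi+ib\sin\psi)/2$ for $\psi\in(2\pi/N)\mathbb Z$. For $|\psi|\le\tau^{-1/2}$, they equal $e^{ib\psi/2}+O(1/\tau)$. The spacing of $\psi$ is at most $2\pi/\tau$. Hence $\rho(e^{i\theta})\ge c\tau$ whenever $|\theta|\le b/(2\sqrt\tau)$, which proves the bound on $\mu$.

The eigenvalue $\beta$ also gives $\rho(e^{i\theta})\ge1/(|\theta|+1/\tau)$, whose mean is $\Omega(\log\tau)$. For $A=\beta S$, every point of the circle is within $1/\tau+\pi/N$ of an eigenvalue. ∎

**Theorem 5.2 (recalled).** *On the directed ring, a T&S model of width two has $\mathrm{MSE}\le5\sqrt\sigma$, while traffic $B$ forces $\mathrm{MSE}\ge\min\{\sqrt\tau,(\sigma^2/B)^{1/3}\}/90$.*

*Proof.* Let $\theta_j=\pi j/N$ for $-N/2<j\le N/2$. The orthonormal Fourier vectors $u_j$ satisfy

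$$Au_j=\beta\cos\theta_j\,e^{i\theta_j}u_j,\qquad|(u_j)_v|^2=1/N.$$

*Part 1.* Use the forecast of Lemma A.3. Let $X$ be the operator that delays a sequence by one step and multiplies it by $(1-\alpha)A$. The forecast is $\alpha A$ applied to the last entry of

$$\sum_{i=0}^{T-1}X^ix=\prod_{l=0}^{\log_2T-1}\big(I+X^{2^l}\big)x .$$

Each factor is one block. A convolution with kernel size $2$ and dilation $2^l$ writes the current and delayed values into two channels. Then $2^l$ message-passing layers multiply the second channel by $((1-\alpha)A)^{2^l}$, and the channels are added. One more message-passing layer in the last block applies $\alpha A$.

By Lemma A.3,

$$\mathrm{MSE}\le1+\frac2N\sum_j\frac1{1-(1-\alpha)\cos^2\theta_j}.$$

On $[-\pi/2,\pi/2]$, the summand decreases in $|\theta|$, has maximum $\sigma$, and has mean $\sqrt\sigma$. Hence $\mathrm{MSE}\le1+2(\sqrt\sigma+\sigma/N)\le5\sqrt\sigma$.

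*Part 2.* Put $\ell=\lfloor\min\{\tau/2,(\sigma^2/B)^{2/3}\}\rfloor$. If $\ell=0$, the claim follows from $P\succeq I$. Otherwise, consider the indices $j$ with $|\theta_j|\le\ell^{-1/2}$. Their number $n$ is at least $N/(\pi\sqrt\ell)$, and each satisfies

$$|(e^{i\theta_j}I-A)u_j|=1-\beta\cos\theta_j\le\frac1\tau+\frac{\theta_j^2}2\le\frac1\ell .$$

With $\gamma=\frac1N\sum_v\gamma_v$, Lemma A.5 gives

$$\frac1{u_j^*Pu_j}\le\frac4\ell+\frac{\gamma(e^{i\theta_j})}{\sigma^2}.$$

The polynomial $\gamma$ is nonnegative and has degree less than $2N$. Its sum over all $2N$-th roots of unity is therefore $2N$ times its mean, which is at most $3NB$. Summing over the $n$ indices and using the Cauchy–Schwarz inequality,

$$\mathrm{MSE}\ge\frac{n/N}{4/\ell+3NB/(n\sigma^2)}\ge\frac{\sqrt\ell}{\pi\big(4+3\pi B\ell^{3/2}/\sigma^2\big)}\ge\frac{\sqrt\ell}{43}.$$

Finally, $\ell\ge\frac14\min\{\tau,(\sigma^2/B)^{2/3}\}$, which gives the stated bound. ∎
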